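# Globally optimal stereo is NP-hard even when reweighted belief propagation leaves only four ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Meltzer, Yanover and Weiss showed that tree reweighted belief propagation (TRBP) yields the global minimum of a stereo energy whenever its tied pixels contain no cycle. On one benchmark they met a frustrated cycle of four tied pixels, and a few conditioned runs resolved it. Several later exact solvers also exploit a small set of ties.

We show that in the worst case this smallest obstruction is already intractable. For every rational metric smoothness cost that does not embed in the line, we construct energies on the $n\times n$ grid for which *every* TRBP fixed point has exactly four tied pixels. It is NP-hard to decide whether all the untied pixels are correct or 99% of them are wrong. Under the Exponential Time Hypothesis, no algorithm decides this in time $2^{o(n)}$. With no complexity assumption, conditioning with linear programming bounds can require $2^{\Omega(n)}$ runs. For three disparities and an even Potts penalty between 4 and 30, the energies come from actual 8-bit colour stereo pairs under the Birchfield–Tomasi cost.

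## 1 Introduction

The output of TRBP shows where the algorithm is undecided. Most pixels have a unique best disparity, and a few are tied. Meltzer, Yanover and Weiss [13] proved that ties are harmless if they can be broken in agreement with all the pairwise beliefs, and that this is always possible when the tied pixels contain no cycle. The "venus" pair had a *frustrated* cycle of four pixels, on which no such choice exists. They solved it by conditioning on one pixel.

It is tempting to conclude that the remaining work depends only on the number of ties. With two labels this is true. The untied labels are then optimal [7], so it suffices to enumerate the tied ones.

With more labels, untied labels are known to carry no such guarantee, although they are usually correct in practice [5, 8]. Weiss, Yanover and Meltzer [21] gave a sufficient condition under which a frustrated set of ties can be solved separately. CombiLP [17, 5] grows a search region from the undecided pixels. Other methods tighten the relaxation where it is frustrated [19, 18, 9]. Theoretical explanations of the success of relaxations assume stability [8], or that few fractional vertices have a better value than the optimum [12].

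On the negative side, energy minimization is NP-hard for Potts costs [2] and on planar graphs [3, 10]. Finding the best cycle to tighten is NP-hard [18], and the Potts relaxation is as hard as general linear programming [14]. These results do not bound the number of ties. To our knowledge, they leave open whether images with a bounded number of ties can be solved in polynomial time.

In this paper we show that four ties suffice for hardness. The result holds on the pixel grid, with the same smoothness cost on every edge and bounded integer data costs. It holds at all fixed points, so it cannot be blamed on a poor one. Neither the number of ties nor the class of metrics can be improved, unless P = NP.

### 1.1 Reweighted Belief Propagation and Consistent Label Sets

We consider the four-connected grid with $N=n^2$ pixels, a fixed finite set of labels, and the energy

$$E(x)=\sum_i E_i(x_i)+\sum_{ij}V(x_i,x_j). \tag{1}$$

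Here $V$ is a metric whose values are multiples of $2g$ for some integer $g\ge2$. Every rational metric has this form after scaling. We write $s=\max V$. The Potts cost $V(x,y)=s[x\ne y]$ with even $s\ge4$ is the case $g=s/2$. We call $V$ a *line metric* if it embeds isometrically in $\mathbb R$.

The linear programming (LP) relaxation minimizes the expected value of the terms of (1) over singleton and pairwise distributions $q_i,q_{ij}$ with matching marginals.

TRBP [20] uses weights $\rho_{ij}>0$ equal to the edge probabilities of a random spanning forest. Our results hold for all such weights. The choice $\rho_{ij}=1/2$ of [13] comes from taking either all rows or all columns. The beliefs and updates are

$$b_i\propto e^{-E_i}\prod_k m_{ki}^{\rho_{ki}},\qquad 
b_{ij}\propto e^{-V/\rho_{ij}}\frac{b_i\,b_j}{m_{ji}\,m_{ij}},\qquad 
m_{ij}(x_j)\leftarrow\alpha\max_{x_i}e^{-V(x_i,x_j)/\rho_{ij}}\frac{b_i(x_i)}{m_{ji}(x_i)},$$

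where $\alpha$ normalizes. After an update, $\log m_{ij}$ varies by at most $s/\rho_{ij}$. Brouwer's theorem, applied to the normalized logarithms, therefore gives a fixed point.

At a fixed point, let $\theta_i=-\log b_i$ and $\theta_{ij}=-\log b_{ij}$, each shifted to have minimum zero. The definitions give

$$E=\text{const}+\sum_i\theta_i+\sum_{ij}\rho_{ij}(\theta_{ij}-\theta_i-\theta_j),\qquad \min_{x_j}\theta_{ij}(x_i,x_j)=\theta_i(x_i). \tag{2}$$

A pixel is *tied* if $\theta_i$ has more than one zero. The result whose limits we study is the following.

**TRBP with ties Theorem [13]:** An assignment that maximizes all singleton and pairwise beliefs at a fixed point is a global minimum. Such an assignment exists if the tied pixels contain no cycle.

We will use fixed points through an approximate form of arc consistency (see [22] for the exact form). Call a family of nonempty label sets $T_i$ *$\gamma$-consistent* if we can write

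$$E(x)=B+\sum_i\phi_i(x_i)+\sum_{ij}\phi_{ij}(x_i,x_j),\qquad \phi_i,\phi_{ij}\ge0, \tag{3}$$

so that every $x\in T_i$ satisfies two conditions:

- $\phi_i(x)\le\gamma$;
- for each neighbour $j$, there is a *support* $y\in T_j$ with $\phi_{ij}(x,y)\le\gamma$.

Taking mixed differences in (3) shows that $\phi_{ij}-V$ is a function of $x_i$ plus a function of $x_j$. It follows that $B$ is a lower bound on the LP value.

**Consistency Lemma:** At every TRBP fixed point, and for every $\gamma\ge0$, the sets $\{x:\theta_i(x)\le\gamma\}$ are $\gamma$-consistent. For every LP optimum $q$, the sets $\{x:q_i(x)>0\}$ are $0$-consistent.

**Proof:** Root each tree of the random forest, and let $\sigma_{ij}$ be the probability that $i$ is the parent of $j$. Then $\sigma_{ij}+\sigma_{ji}=\rho_{ij}$ and $\sum_i\sigma_{ij}\le1$. By (2), equation (3) holds with

$$\phi_j=\Big(1-\sum_i\sigma_{ij}\Big)\theta_j,\qquad \phi_{ij}=\sigma_{ij}(\theta_{ij}-\theta_i)+\sigma_{ji}(\theta_{ij}-\theta_j).$$

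If $\theta_i(x)\le\gamma$, choose $y$ with $\theta_{ij}(x,y)=\theta_i(x)$. Then $\phi_i(x)$, $\theta_j(y)$ and $\phi_{ij}(x,y)$ are all at most $\gamma$.

For the second claim, LP duality gives a representation (3) in which $B$ is the LP value [22]. Its terms vanish wherever $q$ is positive, and the marginal constraints provide the supports. ∎

## 2 Theory

We encode the following problem. An *$m\times m$ cell problem* is a square array of cells with one bit on each side of each cell. Adjacent cells share the bit on their common side. Each cell has a set of allowed values for its four bits, and a *solution* is a setting of all bits that every cell allows.

**Four Ties Theorem:** Fix $\varepsilon>0$ and a metric $V$, as in Section 1.1, that is not a line metric. From an $m\times m$ cell problem one can compute in polynomial time:

- data costs in $\{0,\dots,4s+1\}$ on an $n\times n$ grid, with $n=\Theta(m)$;
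- a $2\times2$ square of pixels $Q$;
- an assignment $\bar x$.

They have the following properties.

**(a)** At every TRBP fixed point, the tied pixels are exactly those of $Q$. Each is tied between two labels, and their cycle is frustrated. The assignment $\bar x$ maximizes all singleton beliefs, and every nonzero value of $\theta_i$ is at least $1/(10N)$.

**(b)** The LP has a unique optimum, which is fractional exactly on $Q$. If $E_0$ denotes its value, then $E(\bar x)=E_0+g$.

**(c)** If the cell problem has no solution, then $\bar x$ is a global minimum, and every global minimum agrees with $\bar x$ outside $Q$.

**(d)** If the cell problem has a solution, then the minimum energy is $E_0+1$, and every global minimum differs from $\bar x$ in at least $(1-\varepsilon)N$ pixels.

The idea is as follows. The frustrated square costs $g$ in an assignment but nothing in the relaxation. One of its pixels can escape the frustration at cost 1 by taking a third label. That label activates a large network, which costs nothing only if it spells out a solution of the cell problem. The relaxation has no reason to escape, so it leaves the network idle.

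The main difficulty is that TRBP fixed points need not solve the LP, so the network might have ties of its own. We prevent this by building it as a tree, together with edges that can only discourage activity.

### 2.1 Three Kinds of Edges

Say that $y$ is *between* $x$ and $z$ if $V(x,y)+V(y,z)=V(x,z)$. We need distinct labels $o,t,f$, read as idle, true and false, and a label $c\ne o$, such that

$$\begin{gathered}t\text{ is not between }o\text{ and }f,\qquad f\text{ is not between }o\text{ and }t,\\ o\text{ is not between }c\text{ and }t,\qquad o\text{ is not between }c\text{ and }f.\end{gathered}\tag{4}$$

If there are three labels none of which is between the other two, take them as $o,t,f$ and put $c=t$. This covers the Potts cost.

Otherwise we use a theorem of Menger (see [16]). If in every triple of a metric space one point is between the other two, then either the space embeds in $\mathbb R$, or it consists of four points with

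$$V(o,t)=V(f,c)=\lambda,\qquad V(o,f)=V(t,c)=\mu,\qquad V(o,c)=V(t,f)=\lambda+\mu$$

for some $\lambda,\mu>0$. These four points satisfy (4).

Each pixel will have a *list* of intended labels:

- A *fixed* pixel has list $\{o\}$.
- A *register* has list $\{o,t,f\}$.
- A *switch of type $(u,v)$* has list $\{u,v\}$, where $u$ is called *off* and $v$ is called *on*. We write $\xi_i=1$ if switch $i$ is on and $\xi_i=0$ otherwise.

By adding singleton terms to $V$, we give each edge a cost $G_{ij}$ on the lists. This cost is zero on an intended relation and is an integer at least $g$ elsewhere.

*Copy edges.* Between two registers, or two switches of the same type, take $G_{ij}=V$. The relation is equality.

*Conflict edges.* Between switches of types $(u,v)$ and $(v,u)$, take

$$G_{ij}=V(x_i,x_j)+V(u,v)(\xi_i+\xi_j-1)=2V(u,v)\,\xi_i\xi_j .$$

The relation says that the two switches are not both on.

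*Link edges.* Let $j$ be a switch of type $(u,v)$ and put $\Delta(x)=V(x,u)-V(x,v)$. Let $S$ be a nonempty proper subset of the list of $i$. Suppose that every value of $\Delta$ on $S$ exceeds every value on the rest of that list. Put $\tau=\min_S\Delta-g$ and

$$G_{ij}(x,y)=V(x,y)+\tau[y=v]-\min\{V(x,u),\,V(x,v)+\tau\}. \tag{5}$$

The values of $\Delta$ are multiples of $2g$, so $\tau$ separates $S$ from the rest of the list. Thus $G_{ij}$ vanishes exactly on the relation "$x_i\in S$ if and only if $j$ is on". Elsewhere it equals $|\Delta(x)-\tau|\ge g$.

To see which links exist, note that $|\Delta(x)|\le V(u,v)$. The upper extreme occurs exactly when $v$ is between $x$ and $u$. The lower extreme occurs exactly when $u$ is between $x$ and $v$. By (4), a register can therefore be linked to a switch in these four ways:

| $S$ | $\{t\}$ | $\{f\}$ | $\{t,f\}$ | $\{o\}$ |
|---|---|---|---|---|
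| switch type | $(o,t)$ | $(o,f)$ | $(o,c)$ | $(c,o)$ |

Two switches can be linked by "on if and only if on" when their types are equal or consecutive in the sequence

$$(o,t),\ (o,c),\ (o,f),\ (t,f),\ (t,o),\ (c,o).$$

Indeed, consecutive types share a label in the same position, and by (4) this label is not between the other two.

The sequence contains all four types in the table, as well as the opposite types $(o,t)$ and $(t,o)$. Hence any path of at least twelve switches between registers $X$ and $Y$ can implement either of the following *wires*, for sets $S,S'$ from the table:

- An *equivalence*, $X\in S\Leftrightarrow Y\in S'$, uses only links.
- An *exclusion*, which forbids $X\in S$ and $Y\in S'$ together, uses links and one conflict edge.

On edges that touch a fixed pixel we take $G_{ij}=0$. On the lists, this too differs from $V$ by a singleton term. In every case, the term added at an endpoint is an integer function that varies by at most $s$.

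### 2.2 The Construction

**A planar formula.** For each possible set of allowed 4-tuples, fix a 3-CNF formula whose satisfying assignments project onto that set. We require its variable–clause graph to be connected and drawn without crossings in a square, with the four bits at the midpoints of the sides.

Such a formula is obtained by drawing any connected formula for the set and replacing each crossing by Lichtenstein's planar crossover formula, which copies two variables across each other [11]. Connectivity can be ensured by adding clauses that contain a fresh variable. Short clauses are padded by repeating a literal.

Gluing the squares gives a connected planar formula that is satisfiable exactly when the cell problem has a solution. Choose a spanning tree of its variable–clause graph.

**The network.** Each variable becomes a register $X$. Each clause becomes two registers $Y,Z$. We add three kinds of wires.

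1. Each clause has the equivalence $Y=f\Leftrightarrow Z\ne o$. The events $Y=t$, $Z=t$ and $Z=f$ *select* its first, second and third literal.
2. Each literal has an exclusion between the event that selects it and the event that makes it false. The latter is $X=f$ for a positive literal and $X=t$ for a negative one.
3. Each edge of the spanning tree has the equivalence $X\ne o\Leftrightarrow Y\ne o$.

This network is planar. Split each clause vertex into $Y$, which keeps the first edge, and $Z$, which keeps the other two. The exclusions follow these edges. A wire of the third kind runs beside the corresponding exclusion. For the second and third literals it first runs beside $YZ$, on opposite sides.

**Drawing on the grid.** Replace each register by a tree of registers of degree at most three, joined by copy edges. For a bit shared by two cells, use one tree in each cell and join the two through the midpoint of the common side.

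Only finitely many pictures can occur in a cell. Draw each along the lines of a grid, subdividing copy edges by further registers. Magnify the drawings to a common constant size, so that each wire has at least twelve switches and there are no unintended adjacencies. The network now occupies $O(m)\times O(m)$ pixels.

**The square and the block.** Outside the array, place a unit square $Q$ with pixels $p,p_1,p_2,p_3$ in cyclic order. The pixel $p$ is a register, and the other three are switches of types $(o,t),(o,c),(o,f)$. The four edges are links expressing

$$x_p=t\ \Leftrightarrow\ p_1\text{ on}\ \Leftrightarrow\ p_2\text{ on}\ \Leftrightarrow\ p_3\text{ on}\ \Leftrightarrow\ x_p=f. \tag{6}$$

Join $p$ to a variable $X$ on the boundary of the array by the equivalence $x_p=o\Leftrightarrow X\ne o$.

All this fits in a strip of $O(m)$ rows at the top of the image. Fill the rows below the strip with a *block* of switches of type $(o,t)$, joined by copy edges. Connect the block to a boundary variable $X'$ by one path of links, expressing that the block is on if and only if $X'\ne o$. Taking $n$ to be a large constant multiple of $m$ gives the block at least $(1-\varepsilon)N$ pixels. All remaining pixels are fixed.

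**Data costs.** On the list of $i$, let $E_i$ be the sum of the singleton terms added at $i$ by its edges. At $p$, also add $[x_p=o]$. Shift $E_i$ to have minimum zero on the list, and set $E_i=4s+1$ off the list. All values then lie in $\{0,\dots,4s+1\}$.

For assignments within the lists we have

$$E(x)=E_0+[x_p=o]+\sum_{ij}G_{ij}(x_i,x_j) \tag{7}$$

with a constant $E_0$, which will turn out to be the LP value.

Call an assignment *idle* if, outside $Q$, all switches are off and all other pixels have label $o$. Let $\bar x$ be the idle assignment with $x_p=t$ and $p_1,p_2,p_3$ off.

We record three properties. Assignments here lie within the lists, and an *outer* edge is any edge other than the four edges of $Q$.

**(P1)** The graph of non-fixed pixels becomes a tree after deleting the conflict edges and the edge $pp_3$, and contracting the block.

This holds because the equivalences connect the registers $X,Y$ along the spanning tree, with each $Z$ as a leaf. An exclusion without its conflict edge is a pair of pendant paths.

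**(P2)** Suppose $x_p\ne o$. If $x$ is idle, then $G_{ij}=0$ on all outer edges. Conversely, if $G_{ij}=0$ on all outer edges other than conflicts, then $x$ is idle.

The first claim is immediate. For the second, the label $o$ spreads from the boundary variable along the spanning tree to every $X$ and $Y$, and from each $Y$ to its $Z$. All switches outside $Q$ are then off.

**(P3)** An assignment with $x_p=o$ and all $G_{ij}=0$ exists if and only if the cell problem has a solution. In any such assignment the whole block is on.

In such an assignment every $X$ and $Y$ lies in $\{t,f\}$. Each clause therefore selects a literal, and the exclusions force that literal to be true. Conversely, take a satisfying assignment and select one true literal per clause, with $Z=o$ when $Y=t$. Set the switches according to their links. Equation (6) holds with $x_p=o$ and $p_1,p_2,p_3$ off.

### 2.3 All Fixed Points Have the Same Ties

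**Rigidity Lemma:** Let $\gamma<1/(10N)$, and let the sets $T_i$ be $\gamma$-consistent for the energy just constructed. Then $T_p=\{t,f\}$, each of $T_{p_1},T_{p_2},T_{p_3}$ consists of off and on, and $T_i=\{\bar x_i\}$ outside $Q$.

**Proof:** *Step 1: the sets lie within the lists.* Suppose $x\in T_i$ is off the list. Take an assignment with label $x$ at $i$ and supports of $x$ at its neighbours. Replace $x$ by a label of data cost zero. By (1), the energy drops by at least $(4s+1)-4s=1$. By (3), it drops by at most $5\gamma<1$, a contradiction. From now on all labels lie within the lists.

*Step 2: cutting the square open.* Introduce a second copy $p'$ of $p$, with no singleton term and with $T_{p'}=T_p$. Replace the edge $pp_3$ by $p'p_3$, keeping its functions $G$ and $\phi$. A *configuration* $z$ labels all pixels and $p'$. On this cut graph define

$$G'(z)=[z_p=o]+\sum_{ij\text{ not a conflict}}G_{ij}(z_i,z_j).$$

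This is a nonnegative integer.

On a conflict edge, write $\phi_{ij}-G_{ij}=\kappa_{ij}+a_{ij}\xi_i+a_{ji}\xi_j$. If $T_i$ contains the on label, with support $y$, then

$$a_{ij}\le a_{ij}+G_{ij}(\text{on},y)=\phi_{ij}(\text{on},y)-\phi_{ij}(\text{off},y)\le\gamma. \tag{8}$$

Define, again on the cut graph,

$$\Phi(z)=\sum_i\phi_i(z_i)+\sum_{ij\text{ not a conflict}}\phi_{ij}(z_i,z_j)+\sum_{ij\text{ a conflict}}(a_{ij}\xi_i+a_{ji}\xi_j).$$

When $z_{p'}=z_p$, equations (3) and (7) show that $G'-\Phi$ is a constant $B'$. On the edge $p'p_3$, the difference $\phi-G$ is a function $\eta(z_{p'})$ plus a function of $z_{p_3}$. Hence every configuration satisfies

$$G'(z)=B'+\eta(z_p)-\eta(z_{p'})+\Phi(z). \tag{9}$$

By (6) and (P2), exactly two configurations have $G'=0$ and $z_p,z_{p'}\in\{t,f\}$. Both are idle:

- $z^t$ has $z_p=t$, $z_{p'}=f$, and $p_1,p_2,p_3$ on;
- $z^f$ has $z_p=f$, $z_{p'}=t$, and $p_1,p_2,p_3$ off.

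In both, the endpoints of all conflict edges are off, so $\Phi\ge0$. Substituting them into (9) gives

$$B'\le-|\eta(t)-\eta(f)|. \tag{10}$$

*Step 3: extending labels.* Call $z$ *tight* if $z_i\in T_i$ for all $i$, including $p'$, and $\Phi(z)<1/2$. We claim that every label in every $T_i$ occurs at $i$ in some tight configuration.

By (P1), the non-fixed part of the cut graph, without its conflict edges, is a tree with the block as one vertex. Start from the given label and choose supports outwards along this tree. If $i$ is fixed, start anywhere. Each edge traversed has $\phi\le\gamma$. So does each edge that touches a fixed pixel, since the set of that pixel is $\{o\}$.

In the block we use the usual submodularity argument [7]. Suppose the first block pixel to be labelled is on. Set each block pixel $j$ on exactly when $T_j$ contains the on label, and consider a block edge.

- If an endpoint is off, its set is a singleton, so $\phi_{ij}\le\gamma$.
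- If both endpoints are on and one supports the other, again $\phi_{ij}\le\gamma$.
- Otherwise both on labels are supported by off labels. Since $\phi_{ij}$ differs from $V$ by singleton terms,

$$\phi_{ij}(\text{on},\text{on})+\phi_{ij}(\text{off},\text{off})\le\phi_{ij}(\text{on},\text{off})+\phi_{ij}(\text{off},\text{on})\le2\gamma.$$

If the first block pixel is off, exchange the roles of on and off.

By (8), each conflict edge contributes at most $2\gamma$ to $\Phi$. There are $N$ singleton terms and fewer than $2N$ edges, so $\Phi\le5N\gamma<1/2$. This proves the claim.

*Step 4: $o\notin T_p$.* Suppose otherwise. Step 3 gives tight configurations $z$ and $w$ with $z_p=o$ and $w_{p'}=o$.

A tight configuration cannot have label $o$ at both $p$ and $p'$, because (9) and (10) would give $1\le G'<1/2$. Thus $z_{p'},w_p\in\{t,f\}$. Adding (9) for $z$ and $w$ cancels $\eta(o)$, and (10) gives

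$$1\le G'(z)+G'(w)=2B'+\eta(w_p)-\eta(z_{p'})+\Phi(z)+\Phi(w)<1.$$

This is a contradiction.

*Step 5: identifying the sets.* Now (9) and (10) give $G'<1/2$ for every tight configuration. Hence $G'=0$, and the configuration is $z^t$ or $z^f$. By Step 3, $T_i=\{\bar x_i\}$ outside $Q$.

At least one tight configuration exists, and it uses both $t$ and $f$ on the pair $p,p'$. Therefore $T_p=\{t,f\}$. By Step 3 again, both $z^t$ and $z^f$ are tight. This gives both labels at $p_1,p_2,p_3$. ∎

**Proof of the Four Ties Theorem:** (a) Apply the Consistency and Rigidity Lemmas for every $\gamma\in[0,1/(10N))$. This gives the maximizing labels and the bound on the nonzero values of $\theta_i$.

Suppose the ties could be broken so as to maximize the four pairwise beliefs of $Q$. Every outer edge has an untied endpoint, so by (2) its belief would be maximized too. All terms $\phi$ in the Consistency Lemma would vanish on this assignment. Its labels would then form a $0$-consistent family of singletons, contrary to the Rigidity Lemma.

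(b) By the same two lemmas, every LP optimum is supported on the sets just found. By (7), its value is at least $E_0$. The average of $z^t$ and $z^f$ has equal marginals at $p$ and $p'$, so it defines a feasible point of value $E_0$.

Every optimum therefore uses only pairs with $G_{ij}=0$. Equation (6) forces $q_p(t)=q_p(f)=1/2$ and determines the remaining variables. Finally, $\bar x$ violates only the link $pp_1$, where (5) equals $g$.

(c) and (d) The replacement used in Step 1 shows that every global minimum lies within the lists. There are two cases.

- If $x_p\ne o$, then (6) cannot hold, so $E(x)\ge E_0+g$. Equality holds for $\bar x$, and by (P2) it holds only for idle assignments.
- If $x_p=o$, then either all $G_{ij}$ vanish and $E(x)=E_0+1$, or $E(x)\ge E_0+1+g$.

Since $g\ge2$, both statements follow from (P3). ∎

### 2.4 Consequences

**Observation (1):** On these instances it is NP-hard to distinguish case (c) from case (d), even when $Q$, $\bar x$ and the LP optimum are supplied. Under the Exponential Time Hypothesis (ETH), this cannot be done in time $2^{o(n)}$. Unless NP = coNP, no sound system of optimality certificates, of polynomial size and checkable in polynomial time, certifies $\bar x$ in all instances of case (c).

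**Proof:** Pad a 3-CNF formula to have $m$ variables and $m$ clauses. Let rows of cells stand for variables and columns for clauses. Each cell requires its left and right bits to agree, so each row carries a truth value. It also requires its bottom bit to be 1 exactly when its top bit is 1 or the row's value satisfies the column's clause. The top boundary bits must be 0 and the bottom boundary bits must be 1.

This cell problem has a solution exactly when the formula is satisfiable. ETH excludes time $2^{o(m)}$ for 3-SAT, by sparsification [6], and $n=\Theta(m)$. Certificates for case (c) would be certificates of unsatisfiability. ∎

Dynamic programming over the whole grid takes time $2^{O(n)}$. Under ETH, therefore, having only four ties can improve at most the constant in the exponent.

**Observation (2):** If a fixed point has at most three ties, or if $V$ is a line metric, then the beliefs yield a global minimum. Thus the number of ties and the condition on $V$ are both sharp.

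**Proof:** Three grid pixels contain no cycle, so the first case is the theorem of [13]. The second is the known submodular case (see [22]). Order the labels along the line, and let $x_i^*$ be the largest zero of $\theta_i$. By (2), $\theta_{ij}$ has zeros $(x_i^*,y)$ and $(x,x_j^*)$ with $x\le x_i^*$ and $y\le x_j^*$. It is submodular, so their coordinatewise maximum $(x_i^*,x_j^*)$ is also a zero. The TRBP with ties Theorem applies. ∎

### 2.5 Conditioning

We now bound the procedure used for "venus" without any complexity assumption. We also allow each run to use a stronger relaxation.

Let $\mathrm{LP}_r$ be the Sherali–Adams relaxation, which has a distribution for every set of at most $r$ pixels, consistent under marginalization. For $r=2$ it has the usual LP value. It is at least as strong as any tightening by clusters of at most $r$ pixels.

A *conditioning tree* allows all labels at its root. Each internal node chooses any pixel and partitions the labels still allowed there among its children. The tree *certifies* $\bar x$ if at every leaf the restricted $\mathrm{LP}_r$ has value greater than $E(\bar x)-1$. Since energies are integers, this proves that $\bar x$ is optimal.

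When $\bar x$ is optimal, this definition covers every leaf solved by the TRBP with ties Theorem. At such a leaf the bound $B$ in (3) equals the energy of an assignment, so the LP value is at least $E(\bar x)$.

**Conditioning Theorem:** For every $m\ge3$ there is an instance of the Four Ties Theorem, with $n=\Theta(m)$, in which $\bar x$ is optimal and the following holds. For every $2\le r<m$, each conditioning tree that certifies $\bar x$ using $\mathrm{LP}_r$ has at least $2^{m-r}$ leaves.

The proof applies two standard ideas to our construction: locally consistent distributions for Tseitin's parity contradictions (see [4]), and an adversary that counts only unforced branchings [15].

**Proof:** Require all boundary bits to be zero. Require the bits of one cell to have odd sum, and those of every other cell to have even sum. Adding the equations shows that there is no solution, so $\bar x$ is optimal.

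For each cell and each allowed 4-tuple, fix a satisfying extension of the cell's formula and a selection of true literals. As in (P3), this determines the labels of all pixels in the cell. Outside the array use the constant labels from (P3), with $x_p=o$. An edge has $G_{ij}=0$ whenever the bits are allowed in the cells containing its endpoints.

For a cell $h$, let $\mu_h$ be the uniform distribution on bit patterns that have zero boundary and violate only the parity of $h$. Such patterns exist: start from all zeros and flip the bits crossed by a path of cells from the odd cell to $h$.

Let $P$ be a set of at most $m-1$ pixels. Some row of cells and some column of cells avoid $P$. Choose $h$ in such a row, sample from $\mu_h$, and label $P$ by the rule above.

The resulting distribution does not depend on $h$. Any two choices $h,h'$ are joined by a path of cells avoiding $P$, through a free column. Flipping bits along this path maps $\mu_h$ to $\mu_{h'}$ and changes no bit of a cell that meets $P$. A row that avoids $P$ also avoids its subsets, so these distributions are consistent under marginalization. They give $x_p=o$ and $G_{ij}=0$ with probability one.

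We prove the following by induction on the size of a subtree. Let $A$ be an event of positive probability on at most $k\le m-r$ pixels. Suppose that, given $A$, each pixel has with probability one a label allowed at the root of the subtree. Then the subtree has at least $2^{m-r-k}$ leaves.

The case $k=m-r$ is trivial. Otherwise $k+r\le m-1$, so we may condition the distribution of every set of $r$ pixels on $A$. This gives a feasible point of the restricted $\mathrm{LP}_r$, with value $E_0+1\le E(\bar x)-1$. The node is therefore not a leaf. Let it branch on pixel $i$.

- If one child has conditional probability one, apply induction to that child with the same event.
- Otherwise two children have positive conditional probability. For each, intersect $A$ with its condition on $x_i$ and apply induction with $k+1$. Together they have at least $2^{m-r-k}$ leaves.

Taking $k=0$ at the root proves the theorem. ∎

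In particular, ordinary conditioning needs $2^{\Omega(n)}$ runs, and tightening alone needs clusters of $\Omega(n)$ pixels.

## 3 Stereo Pairs

The data costs in stereo must come from two images, and one might hope that this rules out our examples. For three disparities in colour, it does not.

We use the Birchfield–Tomasi cost [1], summed over three channels. For one row of one channel, let $I_L(u)$ be the smallest interval containing $L(u)$ and $(L(u)+L(u\pm1))/2$. Define $I_R$ in the same way. The cost of disparity $d$ at column $u$ is

$$\min\{\operatorname{dist}(L(u),I_R(u-d)),\ \operatorname{dist}(R(u-d),I_L(u))\}. \tag{11}$$

Both images extend three columns beyond each side of the labelled grid, so that all terms are defined.

**Observation (3):** Every data term with disparities $\{0,1,2\}$ and values in $\{0,\dots,127\}$ is the matching cost of an 8-bit colour pair. The left image depends only on the size of the grid.

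**Proof:** In channel $k\in\{0,1,2\}$, let $L_k(u,v)=254$ if $u+v\equiv k\pmod 3$, and let it be $0$ otherwise. The left image thus consists of diagonal red, green and blue stripes. For each pixel $(u,v)$ and disparity $d$, set

$$R_k(u-d,v)=127-E_{(u,v)}(d),\qquad\text{where } k\equiv u+v \pmod 3.$$

No entry is assigned twice, because $k$, $v$ and $u-d$ determine $d$ modulo 3. Set the remaining entries to zero. All entries of $R$ lie in $[0,127]$.

In a channel where $L_k(u,v)=0$, one horizontal neighbour has value 254. Then $I_L=[0,127]$ and (11) is zero. In the remaining channel, $I_L=[127,254]$. The first distance in (11) is at least 127, and the second equals $E_{(u,v)}(d)$. ∎

Any two adjacent pixels of this left image have different primary colours. A contrast-dependent Potts penalty that treats the channels symmetrically therefore takes a single value $s$ on all edges.

If $s$ is even and $4\le s\le30$, then $4s+1\le127$. The Four Ties Theorem, Observation (1) and the Conditioning Theorem then hold for 8-bit stereo pairs. With nine bits, replacing 254 and 127 by 510 and 255 extends the range to $s\le62$. This includes the value $s=50$ in the tables of [13].

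## 4 Discussion

The guarantee of [13] for acyclic ties cannot be extended to the shortest frustrated cycle of the grid, unless P = NP. With one such cycle, a method that keeps the untied labels outside a search region may have to enlarge that region to almost the whole image. Even when the TRBP labels are all correct, conditioning may need exponentially many runs to prove it. The Rigidity Lemma uses only arc consistency, so changing the weights or the message schedule does not remove the ties.

These are worst-case results. The images are artificial, and the gap we guarantee between the best and second-best log-beliefs at an untied pixel is of order $1/N$. We describe all fixed points but make no claim about convergence to them. The energy of $\bar x$ is always within $g-1$ of the minimum, so the hardness concerns the optimal disparities and the exact energy.

The success of TRBP on benchmark images must therefore rest on more than the number and arrangement of its ties. It would be useful to identify a property of natural images that confines the effect of a frustrated cycle to its neighbourhood.

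## References

[1] S. Birchfield and C. Tomasi. A pixel dissimilarity measure that is insensitive to image sampling. *IEEE PAMI*, 1998.

[2] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE PAMI*, 2001.

[3] P. Fulla and S. Živný. On planar valued CSPs. *Journal of Computer and System Sciences*, 2017.

[4] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 2001.

[5] S. Haller, P. Swoboda, and B. Savchynskyy. Exact MAP-inference by confining combinatorial search with LP relaxation. In *AAAI*, 2018.

[6] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[7] V. Kolmogorov and M. Wainwright. On the optimality of tree-reweighted max-product message-passing. In *UAI*, 2005.

[8] H. Lang, D. Sontag, and A. Vijayaraghavan. Block stability for MAP inference. In *AISTATS*, 2019.

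[9] A. Lev-Ran, P. Arkhipov, and V. Kolmogorov. Tighter relaxations for MAP-MRF optimization via singleton arc consistency. arXiv:2605.13392, 2026.

[10] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. In *ECCV*, 2016.

[11] D. Lichtenstein. Planar formulae and their uses. *SIAM Journal on Computing*, 1982.

[12] E. Lindgren, A. Dimakis, and A. Klivans. Exact MAP inference by avoiding fractional vertices. In *ICML*, 2017.

[13] T. Meltzer, C. Yanover, and Y. Weiss. Globally optimal solutions for energy minimization in stereo vision using reweighted belief propagation. In *ICCV*, 2005.

[14] D. Průša and T. Werner. LP relaxation of the Potts labeling problem is as hard as any linear program. *IEEE PAMI*, 2017.

[15] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. In *SODA*, 2000.

[16] B. Richmond and T. Richmond. Metric spaces in which all triangles are degenerate. *American Mathematical Monthly*, 1997.

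[17] B. Savchynskyy, J. Kappes, P. Swoboda, and C. Schnörr. Global MAP-optimality by shrinking the combinatorial search area with convex relaxation. In *NIPS*, 2013.

[18] D. Sontag, D. K. Choe, and Y. Li. Efficiently searching for frustrated cycles in MAP inference. In *UAI*, 2012.

[19] D. Sontag, T. Meltzer, A. Globerson, T. Jaakkola, and Y. Weiss. Tightening LP relaxations for MAP using message passing. In *UAI*, 2008.

[20] M. Wainwright, T. Jaakkola, and A. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. *IEEE Transactions on Information Theory*, 2005.

[21] Y. Weiss, C. Yanover, and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. In *UAI*, 2007.

[22] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE PAMI*, 2007.
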